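# On the Superlinear Convergence of a Modified Buys Multiplier Method at Singular Solutions of Locally Convex Problems

Claude

*Autonomous unpublished manuscript*

**I. Introduction.** With a fixed penalty constant, the multiplier updates of Buys [1] and Tapia [2] converge quadratically at a nonsingular solution of an equality constrained problem. Nguyen Dinh Hoa [3] studied the effect of approximate minimization on such rates, starting from the stopping test $\|\nabla_xL\|\le\eta_k\|g\|$ of Bertsekas [4]. Chen, Zhu and Zhao [5] extended superlinear convergence to conic constraints, under nondegeneracy and a strong second-order sufficient condition. In all these works the augmented Lagrangian $L$ is locally strongly convex in $x$. Local duality needs only convexity, and Rockafellar [6] based the local theory of the Hestenes–Powell update on this weaker property.

We ask whether convexity is also enough for superlinear convergence of Buys' update. The usual substitutes for nonsingularity in Newton-type methods are an error bound [7], [8], or subanalytic data, which give semismoothness [9]. We assume neither, so the objective may be flat to infinite order along the constraints.

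For Buys' formula itself the answer is no, even for a $C^\infty$ convex problem with exact minimization (Proposition 4.1). The answer becomes yes if the eigenvalues of $\nabla^2_{xx}L$ below $\|g\|^a$ are raised to $\|g\|^a$, where $0<a\le 2/3$. We assume Lipschitz second derivatives, a compact set of regular solutions, and local convexity of $L$ for some smaller penalty constant. The multipliers then converge locally Q-superlinearly under the test $\|\nabla_xL\|\le\eta\|g\|^2$ (Proposition 3.1). If the solution is unique, the objective grows with order $d\ge4$ on the feasible set, and $a\le2/9$, the Q-order is at least $(d+1)/(d-1)$. In this class of problems the exponents $2/3$ and $2$ are sharp, and so is the order for $d\ge5$ (Section IV). All rates count multiplier updates, not the work spent on the intermediate problems.

Raising small eigenvalues is a standard device [10, Section 3.4]. The geometric idea is due to Kiselman [11]. He showed that a plane shadow of a convex body in $R^3$ with $C^{2,1}$ boundary has a twice differentiable boundary, which need not be $C^2$ even when the body is $C^\infty$. Lemma 2.3 and Proposition 4.1 adapt these two facts. The main point here is that the second derivative at the solution, although it may be discontinuous, can be recovered from a single approximate minimizer.

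**II. The modified multiplier method.** Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\tag{1}$$

where $x\in R^n$ and $g=(g_1,\dots,g_m)^T$. Write $\nabla g=(\nabla g_1,\dots,\nabla g_m)$ and

$$L(x,u,C)=f(x)+u^Tg(x)+\frac C2\|g(x)\|^2 .$$

Norms are Euclidean, and $\preceq$ is the usual order on symmetric matrices. Let $\Omega$ be a compact convex set, $X^*$ the solution set of (1) restricted to $\Omega$, and $f^*$ the optimal value. We assume the following.

(A1) $f$ and $g$ have Lipschitz second derivatives in a neighborhood of $\Omega$.

(A2) $X^*$ is nonempty and lies in the interior of $\Omega$. Its points are *regular*, that is, $\nabla g$ has rank $m$ on $X^*$.

(A3) For the Lagrange multiplier $u^*$ of some point of $X^*$ there are $\bar C\ge0$ and a neighborhood $W$ of $u^*$ such that $L(\cdot,u,\bar C)$ is convex on $\Omega$ for all $u\in W$.

Conditions (A2) and (A3) hold on a small ball around a nonsingular solution. They also hold on a large ball, with $\bar C=0$, whenever $f$ is convex, $g$ is affine of rank $m$, and the solution set is nonempty and bounded.

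Fix $C>\bar C$, $\eta>0$ and $a>0$, and put $c=C-\bar C$.

DEFINITION 2.1. Suppose that $g(x)\ne0$ and that $G=\nabla g(x)$ has rank $m$. Put $Q=\nabla^2_{xx}L(x,u,C)$ and $\sigma=\|g(x)\|^a$. Let $P$ be obtained from $Q$ by replacing each eigenvalue smaller than $\sigma$ by $\sigma$, and let $B=(G^TP^{-1}G)^{-1}$. The *modified Buys and Tapia formulae* are

$$U_B(x,u)=u+Bg(x),\qquad U_T(x,u)=U_B(x,u)-BG^TP^{-1}\nabla_xL(x,u,C).\tag{2}$$

If $g(x)=0$, both are defined to be $u$.

The original formulae have $Q$ in place of $P$, so near a nonsingular solution the eigenvalues are left unchanged. We shall use the identity

$$w^TBw=\min\{p^TPp:\ G^Tp=w\}.\tag{3}$$

The minimum is attained at $p=P^{-1}GBw$. Since $P\succeq\sigma I$, it follows that

$$\|P^{-1}GB\|\le(\|B\|/\sigma)^{1/2}.\tag{4}$$

Choose an open neighborhood $V\subset\Omega$ of $X^*$ and $\rho_0>0$ so small that, for $x\in V$ and $\|u-u^*\|\le\rho_0$,

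$$\operatorname{rank}\nabla g(x)=m,\qquad u+cg(x)\in W,\qquad \eta\operatorname{dist}(x,X^*)\le c/2 .$$

Such a pair $(x,u)$ is called *admissible* if

$$\|\nabla_xL(x,u,C)\|\le\eta\|g(x)\|^2.\tag{5}$$

DEFINITION 2.2. Let $U$ be either formula in (2). The *modified multiplier method* is the following algorithm.

Step 1. Choose $u^0$ and set $k=0$.

Step 2. Minimize $L(\cdot,u^k,C)$ approximately, to obtain an admissible pair $(x^k,u^k)$.

Step 3. Set $u^{k+1}=U(x^k,u^k)$, increase $k$ by one and return to Step 2.

Convexity will be used only through the next inequality.

LEMMA 2.1. *If $x,x'\in\Omega$ and $u+cg(x')\in W$, then*

$$L(x,u,C)\ge L(x',u,C)+\nabla_xL(x',u,C)^T(x-x')+\frac c2\|g(x)-g(x')\|^2.\tag{6}$$

*If $x'$ is an interior point, then also $\nabla^2_{xx}L(x',u,C)\succeq c\,\nabla g(x')\nabla g(x')^T$.*

Proof. The function $L(x,u,C)-\frac c2\|g(x)-g(x')\|^2$ of $x$ differs by a constant from $L(x,u+cg(x'),\bar C)$, so it is convex. Its gradient at $x'$ is $\nabla_xL(x',u,C)$. The two assertions are the first- and second-order conditions for convexity at $x'$. ∎

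Put $\Phi(x)=L(x,u^*,C)-f^*$. Taking for $x'$ the solution named in (A3), we get

$$\Phi(x)\ge\frac c2\|g(x)\|^2\quad\text{on }\Omega.\tag{7}$$

Thus the zero set of $\Phi$ in $\Omega$ is $X^*$, and $\nabla\Phi=0$ on $X^*$. In particular, all solutions have the multiplier $u^*$.

LEMMA 2.2. *Every admissible pair satisfies*

$$\|g(x)\|\le\frac2c\|u-u^*\|,\qquad \Phi(x)\le\frac2c\|u-u^*\|^2.\tag{8}$$

*Hence $\operatorname{dist}(x,X^*)\to0$ uniformly as $u\to u^*$. For $u$ close to $u^*$, every minimizer of $L(\cdot,u,C)$ on $\Omega$ gives an admissible pair.*

Proof. Let $\bar x$ be a point of $X^*$ nearest to $x$. By (5) and (6),

$$f^*=L(\bar x,u,C)\ge L(x,u,C)+\Big(\frac c2-\eta\|x-\bar x\|\Big)\|g(x)\|^2\ge L(x,u,C).$$

So $\Phi(x)\le\|u-u^*\|\,\|g(x)\|$, which with (7) gives (8). The assertion about the distance follows by compactness. An exact minimizer also satisfies $L(x,u,C)\le f^*$, and hence (8). For $u$ close to $u^*$ it therefore lies in $V$, and the gradient vanishes there. ∎

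Now fix any $\bar x\in X^*$. The constants $K$ and those implied by $O(\cdot)$ may depend on $\bar x$. Put $G_*=\nabla g(\bar x)$ and $Q_*=\nabla^2\Phi(\bar x)$. Lemma 2.1 gives $Q_*\succeq cG_*G_*^T$, so the range of $G_*$ lies in that of $Q_*$. Hence $S=G_*^TQ_*^+G_*$ is positive definite, where $Q_*^+$ is the pseudoinverse. Define

$$B_*=S^{-1},\qquad D=Q_*^+G_*B_*,\qquad \Psi(x)=\Phi(x)-\tfrac12g(x)^TB_*g(x).$$

The function $\Psi$ has Lipschitz second derivatives, and

$$G_*^TD=I,\qquad D^TQ_*D=B_*,\qquad \nabla^2\Psi(\bar x)D=(Q_*-G_*B_*G_*^T)D=0.\tag{9}$$

For small $v\in R^m$ let $\xi(v)=\bar x-Q_*^+G_*v$. Taylor's formula gives

$$\begin{aligned}\nabla_xL(\xi(v),u^*+v,C)&=O(\|v\|^2),\\ L(\xi(v),u^*+v,C)&=f^*-\tfrac12v^TSv+O(\|v\|^3).\end{aligned}\tag{10}$$

LEMMA 2.3. *For all $x$ near $\bar x$,*

$$\Psi(x)\ge-K\|x-\bar x\|\,\|g(x)\|^2.\tag{11}$$

Proof. Put $y=g(x)$ and $v=-B_*y$. Apply (6) with $u=u^*+v$ and $x'=\xi(v)$. By (10),

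$$\Phi(x)-y^TB_*y\ge-\tfrac12y^TB_*y-K\|y\|^3-K\|y\|^2\|x-\xi(v)\|.$$

Both $\|y\|$ and $\|x-\xi(v)\|$ are $O(\|x-\bar x\|)$, which gives (11). ∎

Taylor's formula alone would give the error $\|x-\bar x\|^3$ in (11). That is of no use at a singular solution, where $\|x^k-\bar x\|$ may exceed every positive power of $\|g(x^k)\|$.

**III. Convergence of the method with approximate minimization.** We can now prove the main result.

PROPOSITION 3.1. *Assume* (A1)–(A3), *and let $C>\bar C$, $\eta>0$ and $0<a\le2/3$. If $u^0$ is sufficiently close to $u^*$, the modified multiplier method is well defined. For every choice of admissible points in Step 2,*

$$u^k\to u^*,\qquad \|u^{k+1}-u^*\|=o(\|u^k-u^*\|),\qquad \operatorname{dist}(x^k,X^*)\to0,$$

*and $\|g(x^k)\|+|f(x^k)-f^*|=O(\|u^k-u^*\|)$. If $X^*=\{x^*\}$, then moreover*

$$\|u^{k+1}-u^*\|\le K\big(\|x^k-x^*\|+\|u^k-u^*\|^{1-3a/2}\big)\|u^k-u^*\|.\tag{12}$$

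Proof. If $(x,u^*)$ is admissible, then (8) gives $x\in X^*$ and $U(x,u^*)=u^*$. So consider an admissible pair with $u\ne u^*$. Fix $\bar x\in X^*$ and write

$$v=u-u^*,\quad y=g(x),\quad e=\nabla_xL(x,u,C),\quad \rho=\|v\|,\quad \delta=\|x-\bar x\|+\rho .$$

By (5) and (8), $y=O(\rho)$ and $e=O(\rho^2)$. In parts (i)–(iii) we assume that $\delta$ is small.

(i) *The update with the matrix $B_*$.* Apply (6) with base point $x$ and evaluate at $\xi(v)$. By (10),

$$L(x,u,C)-f^*\le-\tfrac12v^TSv+K\delta\rho^2 .$$

The left side equals $\Psi(x)+\frac12y^TB_*y+v^Ty$, which is at least $\Psi(x)-\frac12v^TSv$. Therefore

$$\Psi(x)\le K\delta\rho^2.\tag{13}$$

Let $r=v+B_*y$. Then $r=O(\rho)$ and $\nabla\Psi(x)=e-Gr$. By (9), $G^TD=I+O(\delta)$, and $D^T\nabla^2\Psi\,D=O(\delta)$ at points within $O(\delta)$ of $\bar x$. Hence, for $w=O(\rho)$,

$$\Psi(x+Dw)=\Psi(x)-r^Tw+O(\delta\rho^2).\tag{14}$$

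Since $g(x+Dw)=O(\rho)$, Lemma 2.3 bounds the left side below by $-K\delta\rho^2$. If $r\ne0$, take $w=\rho r/\|r\|$ and use (13). We obtain

$$\|v+B_*y\|\le K\delta\rho.\tag{15}$$

In particular, $\|y\|$ lies between two positive multiples of $\rho$, and $\sigma$ between two positive multiples of $\rho^a$.

(ii) *An upper bound for $B$.* Let $\|w\|=1$ and $p=D(G^TD)^{-1}w=Dw+O(\delta)$. Then $G^Tp=w$. Since $Q=Q_*+O(\delta)$, we have $p^TQp=w^TB_*w+O(\delta)$.

Fix an integer $j\ge1/a$. The vector $Dw$ lies in the range of $Q_*$, so

$$p=Q^j(Q_*^+)^jDw+O(\delta).$$

By Lemma 2.1, $Q\succeq0$. Thus $\|P-Q\|\le\sigma$ and $\|(P-Q)Q^j\|\le\sigma^{j+1}=O(\rho)$. It follows that $(P-Q)p=O(\delta)$, and (3) gives

$$B\preceq B_*+K\delta I.\tag{16}$$

(iii) *A lower bound for $B$.* Let $\|w\|=1$, and now let $p$ be the minimizer in (3). By (4) and (16), $\|p\|\le K\rho^{-a/2}$. Take $t=\tau\rho$ with $0<\tau\le1$. The constants below do not depend on $\tau$. We have

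$$g(x\pm tp)=y\pm tw+O(\rho^{2-a})=O(\rho).$$

So (11) and (13) imply

$$\Psi(x+tp)+\Psi(x-tp)-2\Psi(x)\ge-K(\delta+\rho^{1-a/2})\rho^2.\tag{17}$$

The left side is $t^2p^T\nabla^2\Psi(x)p+O(t^3\|p\|^3)$. Also,

$$\nabla^2\Psi(x)=Q-GB_*G^T-\sum_i r_i\nabla^2g_i(x).$$

Since $Q\preceq P$ and $r=O(\rho)$, this gives

$$p^T\nabla^2\Psi(x)p\le w^T(B-B_*)w+K\rho^{1-a}.$$

Divide (17) by $t^2$ and combine the result with (16). We get

$$\|B-B_*\|\le K\big(\tau^{-2}(\delta+\rho^{1-a})+\tau\rho^{1-3a/2}\big).\tag{18}$$

(iv) *Conclusion.* We have $U_B-u^*=r+(B-B_*)y$. By (4), $U_T-U_B=O(\rho^{2-a/2})$. So for either formula and all $\tau\in(0,1]$,

$$\frac{\|U(x,u)-u^*\|}{\|u-u^*\|}\le K\big(\tau^{-2}(\delta+\rho^{1-a})+\tau\rho^{1-3a/2}\big).\tag{19}$$

We claim that the left side tends to zero as $u\to u^*$, uniformly over admissible pairs. Otherwise it stays above some $\varepsilon>0$ along a sequence of admissible pairs with $u\to u^*$. By Lemma 2.2 we may assume that their first components converge to a point of $X^*$. Take this point as $\bar x$, so that $\delta\to0$. Since $a\le2/3$, the upper limit of the right side of (19) is at most $K\tau$. For small $\tau$ this is a contradiction.

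Consequently, in a small ball around $u^*$ each update at least halves the error. By Lemma 2.2 the method is well defined there, and by the claim it converges Q-superlinearly. The assertions about $x^k$ follow from Lemma 2.2 and the definition of $\Phi$. Finally, (12) is (19) with $\bar x=x^*$ and $\tau=1$. ∎

COROLLARY 3.2. *Under the assumptions of Proposition* 3.1, *let $X^*=\{x^*\}$. Suppose that for some $\kappa>0$ and $d\ge3$,*

$$f(x)\ge f^*+\kappa\|x-x^*\|^d\quad\text{for all feasible }x\text{ near }x^*.\tag{20}$$

*Then $\|x^k-x^*\|=O(\|u^k-u^*\|^{2/(d-1)})$, and $u^k\to u^*$ with Q-order at least*

$$1+\min\Big\{\frac2{d-1},\ 1-\frac{3a}2\Big\}.$$

*For $d\ge4$ and $a\le2/9$ this number is $(d+1)/(d-1)$.*

Proof. Keep the notation above, with $\bar x=x^*$. Since $G_*^TD=I$, the implicit function theorem gives $w=O(\rho)$ with $g(x+Dw)=0$. By (13)–(15) and (20),

$$\kappa\|x+Dw-x^*\|^d\le\Psi(x+Dw)\le K\delta\rho^2 .$$

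Thus $\delta\le K\rho+K(\delta\rho^2)^{1/d}$. Since $d\ge3$, this implies $\delta=O(\rho^{2/(d-1)})$. It remains to apply (12). ∎

**IV. Sharpness of the conditions.** In Propositions 4.1–4.3 the constant $C>0$ is arbitrary and fixed. The function $f$ is convex on $\Omega$, and the single constraint is $g(x)=y$, the first coordinate of $x$. The unique solution is $x^*=0$, with $u^*=0$. Assumptions (A1)–(A3) hold with $\bar C=0$. At an exact minimizer the formulae of Buys and Tapia coincide.

We first describe an interpolation. Fix a nondecreasing $C^\infty$ function on $[0,1]$ which equals $0$ near $0$ and $1$ near $1$. Put $z_k=1/k$ and $J_k=[z_{k+1},z_k]$ for $k\ge k_0\ge3$. The *interpolant* of a sequence $t_k$ is the even function which passes from $t_{k+1}$ to $t_k$ on $J_k$ by an affine rescaling of the fixed function, vanishes at $0$, and is constant beyond $z_{k_0}$. For $j\ge1$ its $j$-th derivative on $J_k$ is $O(k^{2j}|t_k-t_{k+1}|)$. It is therefore $C^\infty$ if $t_k\to0$ geometrically.

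PROPOSITION 4.1. *There is a problem with $n=2$ and $f\in C^\infty$ on which the unmodified method of Buys, with exact minimization, is well defined but converges only linearly from some starting points arbitrarily close to $u^*$.*

Proof. Take a small $u^{k_0}>0$ and define

$$u^{k+1}=\frac{u^k}{1+C(1+z_k)},\qquad y_k=-(1+z_k)u^{k+1}.$$

Let $\varphi$ be the even function with $\varphi(0)=0$ whose derivative for $z\ge0$ is the interpolant of $\frac12(u^{k+1})^2$. It is convex, of class $C^\infty$, and positive for $z\ne0$. On $\Omega=[-\frac12,\frac12]^2$ consider the convex function

$$f(y,z)=\frac{y^2}{2(1+z)}+\varphi(z).$$

The gradient of $L(\cdot,u^k,C)$ vanishes at $(y_k,z_k)$. Since $\varphi''(z_k)=0$, its Hessian there is

$$Q=\begin{pmatrix}C&0\\0&0\end{pmatrix}+\frac1{1+z_k}\begin{pmatrix}1&u^{k+1}\\u^{k+1}&(u^{k+1})^2\end{pmatrix}.$$

This matrix is positive definite, and $(G^TQ^{-1}G)^{-1}=C$. Thus Buys' formula gives the Hestenes–Powell value $u^k+Cy_k=u^{k+1}$, and $u^{k+1}/u^k\to1/(1+C)$. Any $u^k$ may serve as the starting point. ∎

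Buys' method is Newton's method for the dual function. In this example the derivative of that function is therefore not semismooth at $u^*$, although Proposition 3.1 applies.

PROPOSITION 4.2. *For every $a>2/3$ there is a problem with $n=3$ on which the modified method, with exact minimization, converges only linearly from some starting points arbitrarily close to $u^*$.*

Proof. Choose $b$ with $1/3<b<a/2$. Put $\omega(z)=1-z+3z^2$ and

$$f(y,s,z)=(y^2+|s|^3)\,\omega(z)+\big(\lambda(z)y+\psi(z)\big)s+\chi(z)s^2+\varphi(z),$$

where $\chi=\lambda^2+2\lambda'^2$ and the $C^\infty$ functions $\lambda,\psi,\varphi$ are to be chosen. The matrices $\left(\begin{smallmatrix}2&-2\\-2&6\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}6&-3\\-3&6\end{smallmatrix}\right)$ have eigenvalues greater than $1$. Hence, for small $|z|$, the second derivative of the first term of $f$ in a direction $(\alpha,\beta,\gamma)$ is at least

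$$\alpha^2+|s|\beta^2+(y^2+|s|^3)\gamma^2.\tag{21}$$

Take $k_0$ large, and then $u^{k_0}>0$ small. The constants below are independent of these choices. Given $u^k$, put

$$y_k=-\frac{u^k}{2\omega(z_k)+C},\qquad \lambda_k=|y_k|^b,$$

$$Q_k=\begin{pmatrix}2\omega(z_k)+C&\lambda_k&2y_k\omega'(z_k)\\ \lambda_k&2\lambda_k^2&0\\ 2y_k\omega'(z_k)&0&(6+k)y_k^2\end{pmatrix}.$$

Compute $B_k$ from $Q_k$ as in Definition 2.1, with $\sigma=|y_k|^a$, and set $u^{k+1}=u^k+B_ky_k$.

By (21), $Q_k\succeq CGG^T$, so $B_k\ge C$. The vector $(1,-1/(2\lambda_k),0)^T$ in (3) gives $B_k\le2\omega(z_k)+C-\frac14$, because $\sigma/\lambda_k^2$ is small. By induction,

$$\frac1{8+4C}\le\frac{u^{k+1}}{u^k}\le\frac2{2+C}.\tag{22}$$

In particular, $y_{k+1}/y_k$ stays in a compact subinterval of $(0,1)$.

Let $\lambda$ and $\psi$ be the interpolants of $\lambda_k$ and $-\lambda_ky_k$. Put $A_k=-\omega'(z_k)y_k^2$. The interpolant of $ky_k^2$ has integral at most $y_k^2/k$ over $J_k$, whereas $A_k-A_{k+1}$ is at least a fixed positive multiple of $y_k^2$. Add to this interpolant, on each $J_k$, the positive multiple of a fixed rescaled bump function which makes the integral equal to $A_k-A_{k+1}$. Take the even extension of the result as $\varphi''$, with $\varphi(0)=\varphi'(0)=0$. Then

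$$\varphi'(z_k)=A_k,\qquad \varphi''(z_k)=ky_k^2,\qquad \varphi''\ge ky_{k+1}^2\ \text{ on }J_k .$$

Now $f$ satisfies (A1), and at $(y_k,0,z_k)$ the function $L(\cdot,u^k,C)$ has gradient zero and Hessian $Q_k$.

It remains to check convexity. For $|z|\in J_k$ we have $\psi'=\mu_k\lambda'$, with a constant $\mu_k=O(|y_k|)$. Put $Y=y+\mu_k$. The second derivative of $f$ is at least the sum of (21), the expression $2\chi\beta^2+(\chi''s^2+\varphi'')\gamma^2$, and five mixed terms. These are bounded as follows:

$$\begin{aligned}
|2\lambda\alpha\beta|&\le\tfrac12\alpha^2+2\lambda^2\beta^2, &
|2\lambda's\alpha\gamma|&\le\tfrac12\alpha^2+2\lambda'^2s^2\gamma^2,\\
|2\lambda'Y\beta\gamma|&\le\tfrac14Y^2\gamma^2+4\lambda'^2\beta^2, &
|\lambda''Ys\gamma^2|&\le(\tfrac14Y^2+\lambda''^2s^2)\gamma^2,\\
|4\chi's\beta\gamma|&\le|s|\beta^2+4\chi'^2|s|\gamma^2 .
\end{aligned}$$

Let $\theta=\max_{0\le j\le3}|\lambda^{(j)}(z)|=O(k^6|y_k|^b)$. Since $\frac12Y^2\le y^2+\mu_k^2$, the second derivative is at least

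$$\big(\varphi''-\mu_k^2+|s|^3-K\theta^2s^2-K\theta^4|s|\big)\gamma^2\ge\big(\varphi''-\mu_k^2-K'\theta^6\big)\gamma^2 .$$

As $6b>2$ and $y_k$ decreases geometrically in modulus, a small $u^{k_0}$ ensures $\theta^6\le y_k^2$ for all $k\ge k_0$. The last bracket is then positive, since $k_0$ is large.

By continuity at $z=0$, the function $f$ is convex on $\Omega=[-1,1]^2\times[-z_{k_0},z_{k_0}]$. It is strictly convex on segments along which $z$ varies. Also $\nabla f(0)=0$ and $f(0,s,0)=|s|^3$, so $0$ is the only solution. The points $(y_k,0,z_k)$ are exact minimizers, and (22) proves the assertion. ∎

The remaining examples use a fact about $2\times2$ matrices. Let $G=(1,0)^T$, and suppose that $Q_{11}$ tends to a positive limit while $Q_{12},Q_{22},\sigma\to0$. The larger eigenvalue of $Q$ is $Q_{11}+O(Q_{12}^2)$, and its eigenvector makes an angle $O(|Q_{12}|)$ with $G$. Hence

$$B=Q_{11}+O(Q_{12}^2/\sigma).\tag{23}$$

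PROPOSITION 4.3. *Let $0<a\le2/3$.*

(i) *For $d\ge5$ and $0<\varepsilon<1$ there is a problem satisfying* (20) *on which the modified method, with exact minimization, has Q-order exactly $(d+1+2\varepsilon)/(d-1)$.*

(ii) *For every $q<2$ there is a problem with the following property. For each $u<u^*$ close to $u^*$ there is a point $x$, tending to $x^*$ as $u\to u^*$, at which $\|\nabla_xL(x,u,C)\|=o(\|g(x)\|^q)$ and both formulae* (2) *increase the error.*

Proof. Put $R=(y^2+z^2)^{1/2}$, $\nu=(d+1)/2+\varepsilon$ and

$$f(y,z)=y^2(1-z+R^{1+\varepsilon})+y|z|^\nu+|z|^d .$$

This function is $C^3$, and $f(0,z)=|z|^d$. Let $\Delta=\varepsilon y^2R^{\varepsilon-1}+|z|^{d-2}$. As $(y,z)\to0$,

$$f_{yy}\to2,\qquad f_{yz}^2=O(y^2+|z|^{d-1})=o(\Delta),\qquad f_{zz}\ge\Delta-\nu^2|y||z|^{\nu-2}.$$

If $|y|\le|z|$, then $\Delta$ is at least a positive multiple of $|y||z|^{(d-3+\varepsilon)/2}$. If $|y|\ge|z|$, it is at least a positive multiple of $|y|^{1+\varepsilon}$. In both cases $|y||z|^{\nu-2}=o(\Delta)$. Thus $f$ is convex on a small ball $\Omega$.

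(i) At an exact minimizer with $u\ne0$ small, $|y|$ is comparable to $|u|$ by (15), and

$$0=f_z=-y^2+d|z|^{d-1}\operatorname{sgn}z+o(y^2+|z|^{d-1}).$$

So $z>0$, $z^{d-1}$ is comparable to $y^2$, and $Q_{12}=O(|y|)$. Using $u=-f_y-Cy$ and (23), we find

$$U_B=yf_{yy}-f_y+O(|y|^{3-a})=-z^\nu+O(y^2).$$

Here $z^\nu$ is comparable to $|u|^{2\nu/(d-1)}$, and $2\nu/(d-1)<2$. This proves (i).

(ii) We may assume $q>4/3$. Take $d$ so large that $d-1>q(\nu+1)$. For small $z>0$ put

$$y=-z^{\nu+1},\qquad u=-f_y-Cy=-z^\nu(1+o(1)).$$

By continuity, every small negative $u$ arises in this way. At these points

$$\|\nabla_xL\|=|f_z|=O(z^{d-1})=o(|y|^q).$$

By (23), $B\to2+C$. By (4), $U_T-U_B=o(|y|^{q-1/3})=o(|y|)$. So both formulae give $u+(2+C+o(1))y<u<0$. ∎

Finally, (A3) cannot be weakened to the existence of a saddle point. For $f=\frac12(y-z^3)^2$ and $g=y$, the origin is the unique solution and minimizes $L(\cdot,0,0)$. The exact minimizer of $L(\cdot,u,C)$ is given by $y=z^3=-u/C$. For $a\le2/3$, formula (23) yields $B\to1+C$. Hence $U_B=-(1/C+o(1))u$, and the modified method converges at best linearly.
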